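# Fairness Auditing with Multi-Agent Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that audit the same black box can fix their queries in advance, or synchronize repeatedly and adapt to each other's answers. We determine how much synchronization can be worth for $m$ agents with arbitrary, possibly dependent, attributes. We prove that *(i)* it improves the average squared error by at most a constant factor, *(ii)* it improves the largest error among the agents by at most a factor of order $\log\log m$, and this order is attained, and *(iii)* for every $r\le(\log m)^{0.99}$, passing from $r$ to $r+1$ rounds can by itself gain a factor $(\log\log m)^{1-o(1)}$. In each comparison, the audit with fewer rounds receives three times the budget. If it receives $B$ times the budget, with $\log\log m\le B\le(\log m)^{0.001}$, the gains in *(ii)* and *(iii)* both have the exact order $\log\log m/\log B$.

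## 1 Introduction

A regulator who audits a decision model usually has few queries and many questions. Each protected attribute gives one demographic parity (DP) to estimate. Once combinations of attributes are considered, the number of questions can be exponential [12].

De Vos et al. [6] assign each question to an agent and study two forms of collaboration. Agents either pool their answers (*a-posteriori*) or also agree on their queries beforehand (*a-priori*). In both cases, all queries are chosen before any answer is seen. Their paper ends by proposing adaptive sampling, while noting that it would require more synchronization. This leads to our question: *how much accuracy can agents gain by adapting to each other's answers, and how often must they synchronize to obtain it?*

**Contributions.** We allow any finite population, any black box and any linear statistics.

1. We convert every adaptive audit with $n$ queries into a one-round audit with $Bn$ queries, for any $B\ge3$ (Theorem 5.2). The expected largest error grows by a factor
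$$O\Big(1+\frac{\log(2+\min\{n,\log m\})}{\log B}\Big).$$
For the average squared error, the factor is at most $19$ (Theorem 5.1).
2. We prove a round hierarchy for DP audits (Theorem 5.3). For every $r$ there are populations on which $r+1$ rounds give vanishing error, while $r$ rounds give constant error even with a larger budget.
3. We show that these bounds match (Corollary 5.4). A single synchronization, at any of a wide range of positions, can be worth essentially as much as unlimited synchronization is ever worth.

**Related Work.** Yan and Zhang [18] study active audits of a model from a known hypothesis class. Ajarra and Basu [1] treat several groups using comparison queries. We make no assumption on the model.

In survey sampling, Aronow and Lopatto [2] find the minimax unbiased strategy for one total with bounded outcomes. Appendix A adapts their use of Bessel's inequality. In information-based complexity, Heinrich [11] showed that adaptivity can gain a power of $n$ for linear problems, using inputs bounded only in an $L_p$ sense with $p<\infty$; see also [13]. For uniformly bounded inputs, our results show that the largest gain over all linear problems and all output norms has order $\log n$.

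Our upper bound combines several known ideas: direct-sum arguments from information complexity [3], minimax in the style of Pietsch's domination theorem [16], Talagrand's coordinatewise truncations for Bernoulli processes (see [17]), and the perceptron argument. An information-theoretic treatment of Sudakov minoration appears in [15]. The new step is to extract from an adaptive audit a single sampling design to which these tools apply.

Our hierarchy follows Canonne and Gur [5] in hiding a decision tree inside a code. It also uses the Fourier weight estimates of [8, 14] and a random subspace design [9]. The difficulty here is that the targets are linear and the black box is unrestricted, so it can erase any part of the encoding.

## 2 Background: Sampling and Information

Logarithms are natural unless a base is shown. We write $[u]_a$ for the truncation of $u$ to $[-a,a]$. We use Sion's minimax theorem and the following standard facts [4].

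**Concentration.** An average of $h$ independent $[-1,1]$-valued variables deviates from its mean by more than $\delta$ with probability at most $2e^{-h\delta^2/2}$ (Hoeffding). Suppose each of $Y_1,\dots,Y_J$ has variance at most $\sigma^2$ and is a sum of independent centered terms bounded by $b$. Then Bernstein's inequality gives
$$\mathbb E\max_j|Y_j|\le\sqrt{2\sigma^2\log 2J}+\tfrac b3\log 2J.\tag{1}$$

**Information.** Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker). If $J$ laws each have divergence at most $I$ from a common law, a uniformly chosen one is identified from a sample with probability at most $(I+\log2)/\log J$ (Fano).

**Sequential Queries.** Let $f$ have independent $\pm1$ coordinates with means $\theta_x$. An algorithm reads some of them, one at a time. Let $Q$ be the set it reads, and let its *transcript* consist of its random seed, queries and answers. Given the transcript, the coordinates outside $Q$ are still independent with means $\theta_x$. For $\theta,\theta'$ with entries in $[-\frac14,\frac14]$, the chain rule bounds the divergence between the transcript laws by
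$$2\,\mathbb E_\theta\sum_{x\in Q}(\theta_x-\theta'_x)^2.\tag{2}$$

## 3 Problem Statement: Auditing in Rounds

**Auditing Fairness.** The auditor knows a finite population $X$ and its attributes. The black box is an unknown $f\in\{-1,1\}^X$, where $+1$ means acceptance. A query reveals one value $f_x$.

**Fairness Metric.** The agents are indexed by a set $T\subset\mathbb R^X$ with $|T|\le m$. Agent $t$ estimates $D_t(f)=\langle t,f\rangle$. The DP of a group $G$ is its acceptance rate minus that of its complement. It corresponds to
$$t=\frac{\mathbf 1_G}{2|G|}-\frac{\mathbf 1_{X\setminus G}}{2|X\setminus G|}.$$

**Rounds.** An $r$-round audit sends $r$ batches of queries. Each batch may depend on shared randomness and on the answers to earlier batches. The budget is a hard cap on the total number of queries. Both forms of collaboration in [6] are one-round audits.

**Objective of an Auditor.** We mainly seek estimates that are accurate for all agents at once.

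**Definition 3.1.** The minimax error with $r$ rounds and budget $n$ is
$$e_r(n)=\inf_{\text{audits}}\ \sup_f\ \mathbb E\max_{t\in T}|\hat D_t-D_t(f)|.$$
We write $e_\infty(n)$ when the number of rounds is unrestricted. Replacing the maximum by the average of the squared errors defines $\mathrm{mse}_r(n)$, the minimax form of the objective in [6].

## 4 From an Adaptive Audit to a Sampling Design

Throughout this section, fix an adaptive audit with budget $n$ whose expected largest error is at most $\varepsilon>0$ for every $f$.

### 4.1 Decoys

An adaptive audit may notice where its input has been perturbed and concentrate its queries there. We prevent this by hiding the perturbation among decoys.

For $a\in\mathbb R^X$, $V\in[0,\infty)^X$ and $u\in[-1,1]$, put
$$\psi_x(u)=\Big[\frac{a_x+u}{8+V_x+u^2}\Big]_{1/4},\qquad \Omega=\{x:|a_x|\le1,\ V_x\le1\}.$$
The fraction $h(u)$ inside the brackets has derivative $(1-2uh(u))/(8+V_x+u^2)$. The numerator lies in $[\frac12,\frac32]$ wherever $|h|\le\frac14$. Hence:

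- each $\psi_x$ is nondecreasing, with Lipschitz constant at most $3/(2(8+V_x))$;
- for $x\in\Omega$ no truncation occurs, and $\psi_x$ has slope at least $1/20$.

Given a law $\mu$ for $(a,V)$ and a vector $v\in[-1,1]^X$, define an experiment $\mathbb P_v$ as follows. Draw $(a,V)$, draw independent bits $f_x$ with means $\psi_x(v_x)$, and run the audit. The observation $Z$ consists of $(a,V)$ and the transcript. Put
$$\mathrm{cost}(v)=\mathbb E_v\sum_{x\in Q}\big(\psi_x(v_x)-\psi_x(0)\big)^2 .$$

**Lemma 4.1.** *For every $\alpha\in(0,1)$ there are a law $\mu$ and weights $w_x\ge0$ with $\sum_x w_x\le n/\alpha$ such that $\mu(x\notin\Omega)\le\alpha$ for all $x$, and*
$$\mathrm{cost}(v)\le\sum_xw_xv_x^2\qquad\text{for all }v\in[-1,1]^X.$$

**Proof.** Consider the pairs $(\mu,w)$ with $w\ge0$, $\sum w_x\le n/\alpha$, and $\mathbb Ea_x^2\le\alpha/2$, $\mathbb EV_x\le\alpha/2$ for all $x$. They form a convex set, compact under weak convergence of $\mu$. Markov's inequality gives $\mu(x\notin\Omega)\le\alpha$. The cost is affine and continuous in $\mu$.

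By compactness it suffices to satisfy finitely many $v$. By minimax it then suffices to satisfy the inequality on average under an arbitrary finitely supported law $\nu$ of $v$.

Let $\rho=\max_x\mathbb E_\nu v_x^2$, which we may assume positive. Put all the weight $n/\alpha$ on a maximizing $x$, so that the right-hand side averages to $n\rho/\alpha$.

Let $\bar\nu$ be the law of $v$ multiplied by a random sign. Draw $v^1,\dots,v^J$ independently from $\bar\nu$, with $J=\lceil\alpha/(2\rho)\rceil$. Let $\mu$ be the law of
$$a=\sum_{j<J}v^j,\qquad V_x=\sum_{j<J}(v^j_x)^2.$$
It meets the moment constraints because $(J-1)\rho\le\alpha/2$.

Write $W_x=\sum_{j\le J}(v_x^j)^2$, and run the audit with means $\theta_x=[\sum_{j\le J} v_x^j/(8+W_x)]_{1/4}$. For every $j$ we have $\theta_x=\psi^j_x(v^j_x)$, where $\psi^j$ is built from the other $J-1$ vectors. The Lipschitz bound gives
$$\sum_j\big(\psi^j_x(v^j_x)-\psi_x^j(0)\big)^2\le\frac{9W_x}{4(7+W_x)^2}\le\frac1{12}.$$
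Sum over $x\in Q$ and take expectations. By exchangeability, $J\,\mathbb E_{\bar\nu}\mathrm{cost}\le n/12$. Since $\nu\le2\bar\nu$, we get $\mathbb E_\nu\mathrm{cost}\le n/(6J)\le n\rho/\alpha$. ∎

### 4.2 From Decoys to a Decomposition

Fix an integer $\beta\ge2$ and set
$$R=10^4\varepsilon,\quad\alpha=\frac1{500\beta},\quad k_s=10^4\beta^{4+s},\quad\lambda_s=\frac R{k_s},\quad M=64k_0 .$$
With $\mu,w$ from Lemma 4.1, our sampling design is
$$\pi_x=M\big(w_x+\mathbb P_0(x\in Q)+n/|X|\big),\qquad\sum_x\pi_x\le96000\,\beta k_0n.\tag{3}$$
Let $U=\{x:\pi_x<1\}$. Vectors indexed by $U$ are extended by zero, and products of vectors are coordinatewise. Write $\|v\|_\pi^2=\sum_U\pi_xv_x^2$ and $\|y\|_*^2=\sum_Uy_x^2/\pi_x$. For $v\in[-1,1]^U$, Lemma 4.1 and (2) give
$$\mathrm{cost}(v)\le\|v\|_\pi^2/M,\qquad \mathrm{KL}(\mathbb P^Z_v\,\|\,\mathbb P^Z_0)\le2\|v\|_\pi^2/M.\tag{4}$$

For $y\in\mathbb R^U$ and $\lambda>0$, define $v^\lambda(y)_x=[y_x/(\lambda\pi_x)]_1$ and $H_\lambda(y)=\langle y,v^\lambda(y)\rangle$. Checking each coordinate gives
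$$\lambda\|v^\lambda(y)\|_\pi^2\le H_\lambda(y)\le\|y\|_*^2/\lambda,\qquad\|y-\lambda\pi v^\lambda(y)\|_1\le H_\lambda(y).\tag{5}$$

**Lemma 4.2.** *Every $t\in T$ satisfies $H_{\lambda_0}(t|_U)\le R$.*

**Proof.** Suppose $H=H_{\lambda_0}(t|_U)>R$, and put $v=(R/H)\,v^{\lambda_0}(t|_U)$. Then $t_xv_x\ge0$, $\langle t,v\rangle=R$ and $\|v\|_\pi^2\le k_0$. By (4) and Pinsker's inequality, the laws of $Z$ under $\mathbb P_v$ and $\mathbb P_0$ are within $1/8$ in total variation.

By Jensen's inequality, $\hat D_t$ is within $\varepsilon$ of $\mathbb E_v[D_t\mid Z]$ in $\mathbb P_v$-mean, and likewise for $\mathbb P_0$. Applying Markov's inequality to both, with $\mathbb P_0$-probability at least $5/8$ we have
$$16\varepsilon\ge\mathbb E_v[D_t\mid Z]-\mathbb E_0[D_t\mid Z]=\sum_{x\notin Q}t_x\big(\psi_x(v_x)-\psi_x(0)\big)\ge\frac1{20}\sum_{x\in\Omega\setminus Q}t_xv_x.$$
Each $x\in U$ lies outside $\Omega\setminus Q$ with $\mathbb P_0$-probability at most $\alpha+1/M\le1/4$. So the last sum is at least $R/2$ with probability at least $1/2$. The two events intersect, giving $R\le640\varepsilon$, a contradiction. ∎

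Call a map $y:T'\to\mathbb R^U$, with $T'\subset T$, *monotone* if each $y(t)_x$ is a nondecreasing 1-Lipschitz function of $t_x$. Translations and coordinatewise truncations preserve this property. In the next two lemmas, $s\ge1$, $\lambda=\lambda_s$ and $k=k_s$.

**Lemma 4.3.** *Let $y$ be monotone on $T'$, with $\|y(t)\|_*^2\le\beta\lambda R$ and $|y(t)|\le3\beta\lambda\pi$. Put $v(t)=v^\lambda(y(t))$ and*
$$d(t,t')=\langle y(t)-y(t'),\,v(t)-v(t')\rangle.$$
*If $d(t,t')>R/16$ for all distinct $t,t'\in T'$, then $\log|T'|\le4\beta k/M+2$.*

**Proof.** Suppose not. Draw $t$ uniformly from $T'$ and run $\mathbb P_{v(t)}$. Let $t'$ be a conditionally independent copy of $t$ given $Z$. By (5), $H_\lambda(y(t))\le\beta R$ and $\|v(t)\|_\pi^2\le\beta k$. Fano's inequality and (4) give $\mathbb P(t'=t)\le1/2$. Therefore $\mathbb E\,d(t,t')\ge R/32$.

We bound the same expectation from above. Let $d_x$ be the contribution of coordinate $x$ to $d(t,t')$.

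*Coordinates in $\Omega\setminus Q$.* Put $F(t)=\mathbb E[f\mid t,Z]$. Jensen's inequality gives $\mathbb E\max_{u\in T}|\hat D_u-\langle u,F(t)\rangle|\le\varepsilon$. The same holds for $t'$, since $(t',Z)$ and $(t,Z)$ have the same law. Taking $u=t$ and $u=t'$ yields
$$4\varepsilon\ge\mathbb E\langle t-t',F(t)-F(t')\rangle=\mathbb E\sum_{x\notin Q}(t_x-t'_x)\big(\psi_x(v(t)_x)-\psi_x(v(t')_x)\big).$$
By monotonicity every term is nonnegative, and the terms with $x\in\Omega$ are at least $d_x/20$. Hence $\mathbb E\sum_{\Omega\setminus Q}d_x\le80\varepsilon$.

*Coordinates outside $\Omega$.* Put $h_x(t)=y(t)_xv(t)_x$. Since $|v_x|$ is nondecreasing in $|y_x|$, we have $d_x\le2h_x(t)+2h_x(t')$. The set $\Omega$ is independent of $t$, and also of $t'$. These coordinates therefore contribute at most $4\alpha\beta R$.

*Coordinates in $\Omega\cap Q$.* Since $\pi_x<1$ on $U$,
$$h_x(t)\le3\beta\lambda\, v(t)_x^2\le1200\beta\lambda\big(\psi_x(v(t)_x)-\psi_x(0)\big)^2.$$
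By (4), these coordinates contribute at most $4800\beta^2R/M$.

Each of the three contributions is at most $0.008R$. Their sum is less than $R/32$, a contradiction. ∎

**Lemma 4.4.** *Let $y$ be monotone on $T'$, with $\|y(t)\|_*^2\le\beta\lambda R$ and $|y(t)|\le\beta\lambda\pi$. Then $T'$ can be partitioned into at most $e^{k_{s-1}/2}$ pieces, each with a center $c$ such that*
$$|c|\le2\beta\lambda\pi,\qquad\|c\|_*^2\le4\beta\lambda R,\qquad H_\lambda(y(t)-c)\le R\ \text{ on the piece}.$$

**Proof.** Start with the set $T'$ and $c=0$. Given a current set and center, put $z(t)=y(t)-c$. The elements with $H_\lambda(z(t))\le R$ form a finished piece.

Among the others, choose a maximal subset whose pairwise values of $d$, computed from $z$, exceed $R/16$. Assign each unfinished $t$ to a representative $t'$ in this subset with $d(t,t')\le R/16$.

Write $z=z(t)$, $z'=z(t')$, $v=v^\lambda(z)$ and $v'=v^\lambda(z')$. In each coordinate,
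$$z_x(v_x-v'_x)\le\tfrac14z_xv_x+4(z_x-z'_x)(v_x-v'_x).$$
To see this, assume by symmetry that $z_x>0$. Either $v_x-v'_x\le v_x/4$, or $v'_x<3v_x/4$, and the latter forces $z'_x<3z_x/4$. Summing over $x$ gives
$$\langle z,v'\rangle\ge\tfrac34H_\lambda(z)-4d(t,t')\ge R/2.$$

Recurse on the elements assigned to $t'$, with new center $c+\frac\lambda{2\beta}\pi v'$. As long as $\|z'\|_*^2\le\beta\lambda R$, we have
$$\Big\|z-\frac\lambda{2\beta}\pi v'\Big\|_*^2\le\|z\|_*^2-\frac{\lambda R}{2\beta}+\frac{\|z'\|_*^2}{4\beta^2}\le\|z\|_*^2-\frac{\lambda R}{4\beta}.$$
So the bound $\|z\|_*^2\le\beta\lambda R$ persists, and the recursion has depth at most $4\beta^2$. This gives both bounds on $c$. It also gives $|z|\le3\beta\lambda\pi$ throughout, so Lemma 4.3 bounds the number of representatives at every step.

The logarithm of the number of pieces is therefore at most $4\beta^2(4\beta k_s/M+3)\le k_{s-1}/2$. ∎

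**Proposition 4.5.** *Let $L\ge0$ be the least integer with $\beta^L\ge\min\{\log m,\,96000\beta n\}$. Every $t\in T$ can be written as*
$$t|_U=b(t)+\sum_{s=0}^{L}c_s(t),\qquad\|b(t)\|_1\le(L+2)R,$$
*where $c_s$ takes at most $e^{k_s}$ values, $|c_s(t)|\le2R\pi/k_s$ and $\|c_s(t)\|_*^2\le4R^2/k_s$.*

**Proof.** Let $y_0(t)$ be the truncation of $t|_U$ at $\pm\lambda_0\pi$. By Lemma 4.2 and (5), this discards $\ell_1$-mass at most $R$, and $\|y_0\|_*^2\le\lambda_0R$.

Suppose $y_{s-1}$ is monotone on each current piece, with $|y_{s-1}|\le\lambda_{s-1}\pi$ and $\|y_{s-1}\|_*^2\le\lambda_{s-1}R$. Since $\lambda_{s-1}=\beta\lambda_s$, Lemma 4.4 applies to each piece. Let $c_{s-1}(t)$ be the resulting center, and let $y_s$ be the truncation of $y_{s-1}-c_{s-1}$ at $\pm\lambda_s\pi$. By (5), this discards mass at most $R$ and restores the hypothesis. The total number of pieces is at most $\exp(\sum_{j<s}k_j/2)\le e^{k_{s-1}}$.

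After $L$ steps there are two cases. If $k_L\ge\log m$, set $c_L=y_L$. Otherwise $k_L\ge\sum\pi_x$ by (3), so $\|y_L\|_1\le R$. We then discard $y_L$ and set $c_L=0$. In both cases, $b$ is the sum of everything discarded. ∎

## 5 The Value of Synchronization

### 5.1 When One Round Nearly Suffices

**Theorem 5.1. For the average squared error, synchronization gains at most a constant.** *For all $X$, $T$ and $n$,*
$$\mathrm{mse}_1(3n)\le19\,\mathrm{mse}_\infty(n).$$

The proof is in Appendix A.

**Theorem 5.2. For the largest error, synchronization gains at most a doubly logarithmic factor in the number of agents.** *There is a universal constant $C$ such that, for all $X$, $T$, $n\ge1$ and integers $B\ge3$,*
$$e_1(Bn)\le C\Big(1+\frac{\log(2+\min\{n,\log m\})}{\log B}\Big)\,e_\infty(n).$$

**Proof.** Apply Section 4 to an adaptive audit with error at most $\varepsilon$, for any $\varepsilon>e_\infty(n)$. We treat $B\ge B_0:=32\cdot10^9$ here and smaller $B$ in Appendix B.

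Take $\beta=\lfloor(B/10^9)^{1/5}\rfloor$. Query all of $X\setminus U$. In addition, make $J=\lceil\sum_U\pi_x\rceil$ independent draws, each selecting $x\in U$ with probability $\pi_x/J$ and otherwise selecting nothing. By (3), this uses at most $\sum_X\pi_x+1\le Bn$ queries. Agent $t$ outputs
$$\hat D_t=\sum_{x\notin U}t_xf_x+\sum_{s=0}^L\ \sum_{\text{draws }x}\frac{c_s(t)_xf_x}{\pi_x}.$$

The bias is at most $\|b(t)\|_1\le(L+2)R$. For fixed $s$, the inner sum has variance at most $4R^2/k_s$, its centered terms are bounded by $4R/k_s$, and there are at most $e^{k_s}$ choices of $c_s(t)$. By (1), its expected largest deviation is at most $7R$.

The total error is thus $O((L+1)\varepsilon)$. Since $B\le\beta^{40}$, the definition of $L$ gives the claim. ∎

**Conclusions.** A-priori collaboration with a suitable design and a linear estimator is within $O(\log\log m)$ of every adaptive strategy.

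The proof also works for $f\in[-1,1]^X$, and its $O(\log n)$ bound does not depend on $m$. It therefore covers any linear map into any normed space. One takes a finite set of unit functionals that determines the norm on the range within a factor of two, and outputs the point of the range that best fits their estimates.

### 5.2 When Every Round Matters

**Theorem 5.3. One more round can turn constant error into vanishing error.** *Let $r,L,B\ge1$ be integers. Put $B'=B$ if $r=1$, and $B'=BL$ otherwise. Suppose $n\ge2$ and*
$$n/\log_2n\ge r\,(1024B')^{3L}.$$
*Then there is a population with at most $2^n$ binary attributes whose demographic parities satisfy*
$$e_{r+1}(n)\le16/L\qquad\text{and}\qquad e_r(Bn)\ge1/8.$$

**Proof.** Each group will have $L$ parts. Any part on which the model is biased reveals the locations of the others, but reading this information cheaply takes $r$ rounds.

*Step 1: parameters.* Let $\kappa$ be the power of two in $[512B',1024B')$, and let $K=\kappa^L$. Then $n\ge rK^3\log_2n$. Choose a multiple $N$ of $K$ in $[16B'n/L,\,32B'n/L]$. Put $k_l=N/\kappa^l$ for $1\le l\le L$, and $g=\lceil2\log_2n\rceil$. Then
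$$k_1\le n/16,\qquad k_L\ge16rK\log_2n\ge13rg,\qquad\gamma:=rn/2^g\le K^{-3}.$$

*Step 2: addresses.* Fix $k=k_l$, and consider matrices $A_p\in\mathbb F_2^{g\times k}$ indexed by $p\in\mathbb F_2^g$. Call $p$ *bad* for a subspace $\mathcal H\subset\mathbb F_2^k$ if some nontrivial combination of the rows of $A_p$ lies in $\mathcal H$. We can choose the matrices so that
$$\text{every subspace of dimension at most }k/2\text{ has fewer than }k\text{ bad indices.}\tag{6}$$
Indeed, choose them uniformly at random. If (6) fails, there are $k$ distinct indices, and one nontrivial row combination for each, whose resulting vectors have rank at most $k/2$. There are at most $2^{2gk}$ such choices. For each, the vectors are independent and uniform, so this has probability at most $2^k2^{-k^2/4}$. The union bound is below one because $k>8g+4$.

Fix an index $p_0$ that is not bad for $\{0\}$. For $z\in\mathbb F_2^k$, define the *pointers*
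$$p_j=A_{p_{j-1}}z,\qquad j=1,\dots,r.$$
The *address* of $z$ is the number in $\{0,\dots,K-1\}$ formed by the first $\log_2K$ bits of $p_r$.

*Step 3: population and attributes.* Level $l$ consists of $\kappa^l$ disjoint *cells*, each a copy of $\mathbb F_2^{1+N}$. There are at most $2K$ cells in total. To address $i$ we associate the level-$l$ cell $c_l(i)$ numbered $i\bmod\kappa^l$. On a level-$l$ cell, each $z\in\mathbb F_2^{k_l}$ defines the balanced character
$$\chi_z(u)=(-1)^{u_0+z\cdot(u_1,\dots,u_{k_l})}.$$

There is one attribute for each tuple $(i;z_1,\dots,z_L)$ in which every $z_l\in\mathbb F_2^{k_l}$ has address $i$. Its group is $\bigcup_l\{u\in c_l(i):\chi_{z_l}(u)=1\}$. The number of attributes is at most $K2^{n/8}\le2^n$.

All groups occupy the same fraction $\phi\le1/2$ of the population. Let $\bar f$ be the mean of $f$, let $\bar f_c$ be its mean on cell $c$, and let $\hat f_c(z)$ be the mean of $f\chi_z$ on $c$. The DP of the attribute is
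$$\frac1{2(1-\phi)}\Big(\frac1L\sum_{l=1}^L\big(\bar f_{c_l(i)}+\hat f_{c_l(i)}(z_l)\big)-\bar f\Big).\tag{7}$$

*Step 4: the first $r$ rounds of an accurate audit.* Let $f$ be arbitrary and put $\delta=L^{-2}$. In a given level-$l$ cell, a *node* is a sequence $(p_1,\dots,p_j)$ with $j\le r$. Its *weight* is the sum of the squared Fourier coefficients of $f$ over the frequencies whose coordinates $1,\dots,k_l$ produce these pointers. By Parseval's identity, the weights at each depth sum to at most one.

Draw $u$ uniformly in the cell and $y_1,\dots,y_j$ uniformly in $\mathbb F_2^g$. Put $u'=u+\sum_{b\le j}A_{p_{b-1}}^{\top}y_b$, where the addition acts on coordinates $1,\dots,k_l$. Fourier expansion shows that the weight equals
$$\mathbb E\big[f(u)f(u')(-1)^{\sum_by_b\cdot p_b}\big].$$
The pair $(u,u')$ does not depend on $p_j$. One batch of pairs therefore estimates the weights of all children of a node.

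Start from the empty node. In round $j\le r$, use $h=\lceil10L^4\log n\rceil$ pairs for each retained node of depth $j-1$, and retain the children whose estimate exceeds $2\delta$. In round one, also estimate every cell mean from $h$ samples.

As long as all estimates are within $\delta$, at most $L^2$ nodes are retained per cell and depth. So at most $3n^3$ estimates are made, using at most $8KrL^2h\le n/2$ queries. By Hoeffding's inequality, all estimates are within $\delta$ except with probability $6/n^2\le1/L$. Assume this from now on.

Let $\omega_{l,i}$ be the sum of (estimate $-\,\delta$) over the retained depth-$r$ nodes of cell $c_l(i)$ that have address $i$. Every node of weight above $3\delta$ is retained, since its ancestors weigh at least as much. Hence
$$\sum_i\omega_{l,i}\le\kappa^l,\qquad\hat f_{c_l(i)}(z)^2\le\omega_{l,i}+3\delta\quad\text{for every }z\text{ with address }i.\tag{8}$$

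*Step 5: the last round.* Define
$$\sigma_{l,i}=\sum_{j<l}4^{l-j}\omega_{j,i},\qquad M_c=\Big\lfloor\sum_{i:\,c_l(i)=c}\sigma_{l,i}\Big\rfloor\quad\text{for a level-$l$ cell }c.$$
Query $k_lM_c$ independent uniform points of $c$. By (8), this costs at most
$$\sum_l\frac N{\kappa^l}\sum_{j<l}4^{l-j}\kappa^j\le\frac{8LN}\kappa\le\frac n2.$$
Except with probability $4Ke^{-k_L}\le1/L$, in every cell with $M_c\ge1$ all $2^{k_l}$ empirical coefficients are within $2/\sqrt{M_c}$ of the true ones.

In (7), use the estimated means. Use the empirical coefficient when $\sigma_{l,i}\ge1$, and zero otherwise. Truncate the result to $[-1,1]$. If the budget would ever be exceeded, stop and output zero.

Fix an attribute. We have $\sigma_{1,i}=0$ and $\sigma_{l+1,i}\ge4\sigma_{l,i}$. Let $l^*$ be the last level with $\sigma_{l,i}<1$. The error in the level-$l$ coefficient is at most:

- $2^{l-l^*}+\sqrt3/L$ for $l<l^*$, by (8) and $\omega_{l,i}\le4^{l-l^*}$;
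- $1$ for $l=l^*$;
- $2\sqrt2\cdot2^{-(l-l^*-1)}$ for $l>l^*$, because $M_{c_l(i)}\ge\frac12 4^{l-l^*-1}$.

These errors sum to less than $10$. So all DPs are estimated within $10/L+2\delta$, except with probability $2/L$. This proves $e_{r+1}(n)\le16/L$.

*Step 6: pointers cannot be skipped.* Fix a deterministic $r$-round audit with budget $Bn$. Under a reference law $\mathbb P$, each cell $c$ receives an independent uniform string $z_c$, and $f=\chi_{z_c}$ on $c$. Each query reveals one linear equation in some $z_c$.

Let $\mathcal V_j$ consist of the answers in rounds $1,\dots,j$ and the pointers $p_1,\dots,p_j$ of every cell. Let $\mathcal H_{c,j}$ be spanned by the linear forms queried in $c$ during these rounds and by the rows of $A_{p_0},\dots,A_{p_{j-1}}$. Two facts follow:

- $\mathcal H_{c,j}$ is determined by $\mathcal V_{j-1}$;
- given $\mathcal V_j$, the strings $z_c$ are independent and uniform on cosets of $\mathcal H_{c,j}^\perp$.

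Call $c$ *fresh at time $j$* if $p_j$ is not bad for $\mathcal H_{c,j}$. In that case $p_{j+1}$ is uniform given $\mathcal V_j$. Every cell is fresh at time $0$.

Call a level-$l$ cell *light* if it receives at most $k_l/4$ queries over all $r$ rounds. Lightness is determined by $\mathcal V_{r-1}$, and it implies $\dim\mathcal H_{c,r}\le k_l/2$. If level $l$ receives $n_l$ queries, at most a fraction $4n_l/N$ of its cells are not light. These fractions sum over the levels to at most
$$4Bn/N\le BL/(4B').\tag{9}$$

Suppose $c$ is fresh at time $j-1$ and $\dim\mathcal H_{c,j}\le k_l/2$. By (6), it fails to be fresh at time $j$ with conditional probability at most $k_l/2^g$. Summing over $j$ gives
$$\mathbb P(c\text{ is light but not fresh at time }r-1)\le\gamma.\tag{10}$$
For the audit that makes no queries, (10) shows that each address has probability between $(1-\gamma)/K$ and $1/K+\gamma$.

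*Step 7: the hard distribution.* Let $E_i$ be the event that the strings in all $L$ cells $c_l(i)$ have address $i$. By the last remark, $0<\mathbb P(E_i)\le1.1K^{-L}$. Draw $i$ uniformly, and draw $f$ from $\mathbb P(\cdot\mid E_i)$. This distribution does not depend on the audit. Let $\Lambda$ be the fraction of the cells $c_l(i)$ that are light. We claim that $\mathbb E\Lambda\ge1/2$.

If $r=1$, the queries are fixed, and (9) gives $\mathbb E\Lambda\ge3/4$.

If $r\ge2$, let $F_i$ be the event that all cells $c_l(i)$ are light and fresh at time $r-1$. By (9) and (10), the average of $\mathbb P(F_i)$ over $i$ is at least $3/4-L\gamma\ge0.7$. The event $F_i$ is determined by $\mathcal V_{r-1}$, and on it $\mathbb P(E_i\mid\mathcal V_{r-1})=K^{-L}$. Thus $\mathbb P(F_i\mid E_i)\ge\mathbb P(F_i)/1.1$, which proves the claim.

Finally, condition on $i$ and on $\mathcal V_r$, which determines $E_i$. In each light cell $c=c_l(i)$, add a fixed nonzero element of $\mathcal H_{c,r}^\perp$ to $z_c$. This preserves the conditional law of the input and the output of the audit. By (7) and orthogonality of characters, it lowers the DP of the original attribute $(i;z_{c_1(i)},\dots,z_{c_L(i)})$ by at least $\Lambda/2$.

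The largest errors on the two inputs therefore sum to at least $\Lambda/2$, so the expected largest error is at least $\mathbb E\Lambda/4\ge1/8$. Averaging over the random seed extends this to randomized audits. ∎

Let $\Gamma_{r,r'}(m,B)$ be the least constant $\Gamma$ such that $e_r(Bn)\le\Gamma\,e_{r'}(n)$ for all $n$ and all problems with at most $m$ agents.

**Corollary 5.4. One synchronization can be worth essentially as much as all of them.** *Fix $\eta\in(0,1)$. Let $m$ be large, $1\le r\le(\log m)^{1-\eta}$ and $3\le B\le(\log m)^{\eta/10}$. If $r=1$ or $B\ge\log\log m$, then*
$$\Gamma_{r,r+1}(m,B)\asymp\Gamma_{1,\infty}(m,B)\asymp\frac{\log\log m}{\log B},$$
*with constants depending only on $\eta$. In the remaining cases,*
$$\frac{\log\log m}{\log\log\log m}\lesssim\Gamma_{r,r+1}(m,B)\lesssim\frac{\log\log m}{\log B}.$$

**Proof.** Clearly $\Gamma_{r,r+1}\le\Gamma_{1,\infty}$, and Theorem 5.2 gives the upper bounds. For the lower bounds, take $n=\lfloor\log_2m\rfloor$. Put $B^*=B$ if $r=1$, and $B^*=B\log n$ otherwise. Let
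$$L=\Big\lfloor\frac{\eta\log n}{4\log(1024B^*)}\Big\rfloor .$$
For large $m$ we have $1\le L\le\log n$, and
$$r(1024B')^{3L}\le n^{1-\eta/4}\le n/\log_2n.$$
Theorem 5.3 then gives $\Gamma_{r,r+1}\ge L/128$. ∎

**Conclusions.** No fixed number of synchronizations recovers the accuracy of full adaptivity up to a constant. Even $(\log m)^{1-\eta}$ rounds give essentially the same worst-case guarantee as one round.

## 6 Conclusions and Future Work

For the average objective of de Vos et al., a well-chosen a-priori design is minimax up to constants among all adaptive strategies. When all agents must be accurate simultaneously, the largest possible gain from adaptivity has order $\log\log m$, and essentially all of it can depend on one late round.

These results concern orders of growth. Our constants are large, and the hard populations have many overlapping attributes. Three questions remain open. First, for $r\ge2$ and constant $B$, our bounds differ by a factor $\log\log\log m$. Second, we do not know whether a number of rounds polylogarithmic in $m$ always gives a constant-factor guarantee. Third, the design in Section 4 comes from a minimax argument, and we have no efficient algorithm to compute it.

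## A Proof of Theorem 5.1

The argument is a variant of the van Trees inequality [7]. Let $S$ be the matrix with rows $t\in T$ and columns $S_x$. Let $\|\cdot\|^2$ denote the average of the squared coordinates. Take an adaptive audit with $\mathbb E\|\hat D-Sf\|^2\le\varepsilon^2$ for all $f$.

Let $X^*$ be the set of individuals queried with probability above $1/2$ when $f$ is uniform. Then $|X^*|\le2n-1$. Unqueried bits remain uniform given the transcript, so $\sum_{x\notin X^*}\|S_x\|^2\le2\varepsilon^2$. Our one-round audit queries $X^*$ in full. By fixing $f=1$ on $X^*$ in the adaptive audit, we may remove these individuals and assume $\sum_x\|S_x\|^2\le2\varepsilon^2$.

Let $\Sigma$ be positive semidefinite with unit diagonal. Draw $g\sim\mathcal N(0,\Sigma)$, and then independent bits $f_x$ with means $\theta_x=\sin g_x$. The scores
$$\eta_x=\frac{f_x\cos g_x}{1+f_x\sin g_x}$$
have mean zero and variance one given $g$. Put $A_x=\sqrt e\,\mathbb E[\hat D\eta_x]$ and $q_x=\mathbb P(x\in Q)$.

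The function $F(g)=\mathbb E[\hat D\mid g]-S\theta$ satisfies $\|F\|\le\varepsilon$ and $\mathbb E\,\partial_xF=(A_x-S_x)/\sqrt e$. Write $g=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Integration by parts and Bessel's inequality for the coordinates of $\zeta$ give
$$\mathbb E\|(A-S)g\|^2\le e\,\varepsilon^2 .$$

Given $g$, the variables $\eta_x\mathbf 1_{x\in Q}$ are centered and orthogonal, because each answer is independent of the history before it is read. Their unconditional second moments are $q_x$. Also $\mathbb E[\hat D\eta_x\mathbf 1_{x\notin Q}]=0$. Bessel's inequality gives, with $0/0=0$,
$$\sum_x\frac{\|A_x\|^2}{q_x}\le e\,\mathbb E\|\hat D-S\theta\|^2\le e(1+\sqrt2)^2\varepsilon^2.$$

The sum of the two left-hand sides is at most $19\varepsilon^2$. It is affine in $\Sigma$, and convex and lower semicontinuous in $(A,q)$ on the compact convex set where $q\ge0$, $\sum q_x\le n$ and $\sum\|A_x\|^2/q_x\le19\varepsilon^2$. By minimax, one pair $(A,q)$ achieves this bound for all $\Sigma$, including $\Sigma=ff^\top$.

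Make $n$ independent draws, each selecting $x$ with probability $q_x/n$, and output $\sum_{\text{draws }x}A_xf_x/q_x$. Its mean squared error is at most
$$\|(A-S)f\|^2+\sum_x\|A_x\|^2/q_x\le19\varepsilon^2.\qquad∎$$

## B Proof of Theorem 5.2 for $3\le B<B_0$

Take $\beta=2$, so that $\sum\pi_x\le B_0n$. Put $\Phi=2B_0$ and $J=\lceil n/2\rceil$. Define $X^*$ as in Appendix A. We estimate the contributions of three disjoint sets.

*The set $X^*\setminus U$.* Query it in full, using at most $2n-1$ queries.

*The set $U$.* Make $J$ draws with probabilities $\pi_x/(\Phi J)$, and multiply the sampled terms in the estimator of Section 5.1 by $\Phi$. The bias is unchanged. By (1), each index $s$ contributes an expected largest deviation of at most $7\Phi R$.

*The set $X\setminus(U\cup X^*)$.* It has at most $B_0n$ elements. Split it into at most $J$ blocks of size $\Phi$, padding with individuals of coefficient zero. Query one uniform member $x$ of each block, independently, and sum the values $\Phi t_xf_x$.

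To bound the error of this last part, run the adaptive audit on a uniform input. Flipping all unqueried bits preserves the joint law of the input and the transcript. Hence, for independent signs $\xi_x$,
$$\mathbb E\max_t\Big|\sum_{x\notin Q}t_x\xi_x\Big|\le\varepsilon.$$
Jensen's inequality replaces $\mathbf 1_{x\notin Q}$ by $\mathbb P(x\notin Q)$, which is at least $1/2$ outside $X^*$. The contraction principle [10] states that decreasing the absolute values of the scalar coefficients does not increase the expected norm of a sum with random signs. Therefore
$$\mathbb E\max_t\Big|\sum_{x\notin X^*}b_xt_x\xi_x\Big|\le2\varepsilon\qquad\text{whenever all }|b_x|\le1.$$
Symmetrization bounds the expected norm of a centered independent sum by twice that of its randomly signed version [10]. The block estimator thus has expected largest error at most $4\Phi\varepsilon$.

The audit uses at most $2n-1+2J\le3n$ queries and has error $O((L+1)\varepsilon)$. Since $B<B_0$, this is the claimed bound. ∎
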